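# The Price of Modularity for Privacy Credits

Claude

*Autonomous unpublished manuscript*

## Abstract

The separation logic Clutch-DP verifies an interactive differentially private mechanism through a modular specification: the client pays privacy credits and receives a token that is good for any next query. When a program resists such a proof, the usual remedy is to rewrite it. We show that for some tasks no rewriting helps.

Our first result is unconditional. Every program with a modular $(\varepsilon,\delta)$ specification has error $\Omega(\min\{n,k/\varepsilon,1/\delta\})$ on $k$ parity counting queries over $n$ rows, provided that this minimum exceeds a constant and the rows are long enough. For $\delta\le\varepsilon/k$, basic composition is therefore optimal up to a constant among all such programs. Differential privacy itself permits error $O(\sqrt{k\log(1/\delta)}/\varepsilon)$ for $\varepsilon\le1$. The obstacle is that no proof step can increase the multiplicative credits.

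Our second result holds even without that restriction. If one-way functions exist, some task is solved by an efficient mechanism with constant $\varepsilon$ and negligible $\delta$, although every efficient program with a modular $(O(\log\lambda),\delta)$ specification solves it with probability at most $n\delta+\mathrm{negl}(\lambda)$. Here $\lambda$ is the security parameter. Neither result limits proofs about one fixed client.

## 1 Introduction

A library for differential privacy (DP) is verified before its clients are written. Clutch-DP [Haselwarter et al. 2026] supports this by treating the privacy budget as a resource of separation logic. Its specifications for the Sparse Vector Technique, privacy filters and caches share one shape. Initialization returns a closure and an abstract token. Whoever holds the token may call the closure on a query of their choice, and learns that the answers on two adjacent databases are equal.

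Not every private program has such a specification. A program may, for example, draw its noise before the proof knows how to couple it. This is usually considered harmless, because one can move the sampling instruction or verify a different algorithm. That raises a question about tasks instead of programs:

> If a task can be solved with differential privacy, can it be solved equally well by some program that has a modular specification?

The answer is no. Modular verification can cost a polynomial factor in accuracy. If one-way functions exist, it can also cost a superpolynomial factor in time.

### 1.1 The Challenges of Ruling Out Every Program

The authors of Clutch-DP remark that their logic does not support advanced composition. This does not settle the question, because the logic goes well beyond composition theorems. Its Above Threshold proof pays once to shift a hidden variable, after which any number of negative answers are free. A cleverer hidden state might conceivably do the same for numerical answers.

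A lower bound must therefore allow arbitrary higher-order state, invariants and ghost state. It must also allow presampling, by which a proof fixes future randomness in a way that depends on both databases.

We use the one feature that all modular proofs share: *the token is valid for every next query at once*. A specification thus constrains the answers that a state would have given to queries that were never asked. DP constrains only the answers actually given.

### 1.2 Two Limits of Modular Verification

We extract from each modular proof a *certificate*, a step-by-step strategy for matching two executions. Certificates may use any sound law for composing approximate couplings. Those that come from Clutch-DP are also *monotone*: no step increases $\varepsilon$.

**Contributions.**

1. *Two laws for certified programs* (Theorems 3.6 and 3.7), which constrain their answers to unasked queries.
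2. *An unconditional accuracy bound* for monotone certificates (Theorem 4.1). For example, take $\varepsilon=1$, $\delta=k^{-3}$, and $k^2$ rows of $\Theta(\log k)$ bits. Every modularly verifiable program has error $\Omega(k)$, while the Laplace mechanism achieves $O(\sqrt{k\log k})$. Adding discrete Gaussian samplers or expectation-preserving additive credits does not affect the bound.
3. *A computational separation* for all certificates, assuming one-way functions (Theorem 4.2). With one-way permutations, the efficient mechanism satisfies pure DP.
4. *A converse* (Proposition 4.3). It shows that the first bound needs monotonicity, and that a separation of the second kind needs a hardness assumption.

The proofs are on paper and have not been mechanized.

**Outline.** Section 2 fixes the setting. Section 3 introduces certificates and proves the two laws, and Section 4 applies them. Section 5 extracts certificates from the model of Clutch-DP. Sections 6 and 7 discuss related and future work.

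## 2 Language and Interactive Privacy Preliminaries

### 2.1 The Language

We use the ML-like language of Clutch-DP, with higher-order state and a discrete Laplace sampler. We include the uniform sampler and the presampling tapes of Clutch [Gregersen et al. 2024]. Countably many further discrete samplers may be added. A configuration $\rho=(e,\sigma)$ consists of an expression and a state, and $\mathrm{step}(\rho)$ is its one-step distribution.

A tape has a label, a parameter $\theta$ naming a sampler and its arguments, and a finite list of samples. A labelled sampling instruction consumes the head of the list if there is one and the parameters match. Otherwise it samples afresh. It is stuck if the label is unallocated. Program steps never add samples to a tape, so tapes are empty in actual runs.

Proofs fill tapes by *erasable updates*. A distribution $\mu$ on states is erasable at $\sigma$ if, for every expression and step bound, drawing the state from $\mu$ gives the same distribution of results as starting in $\sigma$.

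For subdistributions $\mu,\mu'$, an *$(\varepsilon,\delta)$-coupling* for a relation $\Psi$ means that
$$\mathbb E_\mu g\le e^\varepsilon\,\mathbb E_{\mu'}g'+\delta$$
for all $[0,1]$-valued $g,g'$ that satisfy $g(a)\le g'(a')$ on $\Psi$.

### 2.2 Interactive Mechanisms

A *mechanism* is a program $P$ such that $P\,x$, run from the empty state on a database $x$, returns a closure. The closure is then called $k\ge1$ times on queries from a countable set. Two databases are adjacent if they differ in one row.

A *history* is a list of query–answer pairs. A *tester* maps each history to a distribution on the next query. The mechanism is $(\varepsilon,\delta)$-DP if
$$\Pr_x[S]\le e^\varepsilon\Pr_{x'}[S]+\delta$$
for all adjacent $x,x'$, all testers, and all sets $S$ of complete histories.

Write $\mathsf{cr}(\varepsilon,\delta)$ for ownership of $\varepsilon$ multiplicative and $\delta$ additive credits.

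**Definition 2.1.** $P$ has a *modular $(\varepsilon,\delta)$ specification* if the following holds in Clutch-DP for all adjacent $x,x'$:
$$\{\mathsf{cr}(\varepsilon,\delta)\}\;P\,x\precsim P\,x'\;\{f,f'.\ \exists I.\ I([\,])*\mathsf{calls}(I,f,f')\}.$$
Here $I$ maps histories to arbitrary assertions. The assertion $\mathsf{calls}(I,f,f')$ says that, for every history $h$ with $|h|<k$ and every query $q$,
$$\{I(h)\}\;f\,q\precsim f'\,q\;\{a,a'.\ a=a'*I(h\cdot(q,a))\}.$$

The token $I$ may depend on both databases. Specifications that charge per call are covered by keeping the unspent credits in $I$.

## 3 Certificates

### 3.1 Moves

A *budget* is a pair of reals $(\varepsilon,\delta)$ with $\delta\ge0$ and $e^\varepsilon+\delta\ge1$. A *position* $(\rho,\rho',\varepsilon,\delta)$ consists of two configurations and a budget.

A *move* at this position is a triple $(\mu,\mu',N)$ with the following properties.

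- The distribution $\mu$ is an erasable update of $\rho$ (a *ghost move*), or it is $\mathrm{step}(\rho)$ for a reducible $\rho$ (a *step move*).
- The distribution $\mu'$ is an erasable update of $\rho'$ followed by finitely many steps. Values idle during these steps.
- The set $N$ consists of positions, called *successors*. Whenever $[0,1]$-valued functions $g,g'$ satisfy $g(\rho_1)\le e^{\varepsilon_1}g'(\rho_1')+\delta_1$ for all $(\rho_1,\rho_1',\varepsilon_1,\delta_1)\in N$, we have
$$\mathbb E_\mu g\le e^\varepsilon\,\mathbb E_{\mu'}g'+\delta.\tag{S}$$

Every sound composition law satisfies (S), in the following sense.

**Lemma 3.1.** Suppose that, for arbitrary continuations and postconditions, couplings of the continuations at all successors imply an $(\varepsilon,\delta)$-coupling of the composites with $\mu$ and $\mu'$. Then (S) holds.

*Proof.* Take as continuations the subdistributions of mass $g(\rho_1)$ and $g'(\rho_1')$ on a one-point set, with the full relation. A coupling between two such subdistributions is exactly the required inequality between their masses. ∎

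A *stage* $\tau$ is either $\mathsf{init}$ or a tuple $(f,f',h,q)$ describing a pending call, with $|h|<k$. Let $\mathrm{Win}_0(\tau)$ contain all positions. For $j\ge1$, let $\mathrm{Win}_j(\tau)$ be the least set containing every position that

1. has a ghost move whose successors lie in $\mathrm{Win}_j(\tau)$, or
2. has a step move whose successors lie in $\mathrm{Win}_{j-1}(\tau)$, or
3. *returns* at index $j$.

To define the last case, call $(f,f',h,\sigma,\sigma',\varepsilon,\delta)$ *ready* at index $j$ if $|h|=k$, or if
$$\big((f\,q,\sigma),(f'\,q,\sigma'),\varepsilon,\delta\big)\in\mathrm{Win}_j(f,f',h,q)\quad\text{for every query }q.$$
A position $((v,\sigma),(v',\sigma'),\varepsilon,\delta)$ with values $v,v'$ returns

- at stage $\mathsf{init}$, if $(v,v',[\,],\sigma,\sigma',\varepsilon,\delta)$ is ready;
- at stage $(f,f',h,q)$, if $v=v'$ and $(f,f',h\cdot(q,v),\sigma,\sigma',\varepsilon,\delta)$ is ready.

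**Definition 3.2.** $P$ has an *$(\varepsilon,\delta)$ certificate* if $((P\,x,\emptyset),(P\,x',\emptyset),\varepsilon,\delta)\in\mathrm{Win}_j(\mathsf{init})$ for all $j$ and all adjacent $x,x'$. It has a *monotone* certificate if this holds when positions are restricted to $\varepsilon\ge0$, and moves to those whose successors satisfy $\varepsilon_1\le\varepsilon$.

Monotone moves may distribute $\delta$ over the outcomes in any sound way. They also include the refund in the Laplace-choice rule of Clutch-DP, which returns no more than was paid.

**Theorem 3.3 (Extraction).** A mechanism with a modular $(\varepsilon,\delta)$ specification has a monotone $(\varepsilon,\delta)$ certificate.

The proof is in Section 5. Nothing before that section needs Iris.

### 3.2 Potentials

To handle all presampling strategies at once, we sample everything in advance.

The *snapshot* of a state is its heap together with its set of allocated labels. A *world* $\omega$ is a snapshot together with an infinite stream for each pair $(\iota,\theta)$. Here $\iota$ is a label or a special symbol for unlabelled instructions. Execution in a world is deterministic, since each sampling instruction pops its stream.

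Let $\mathrm{Cmp}(\sigma)$ be the random world with the snapshot of $\sigma$ and independent streams. Stream $(\iota,\theta)$ starts with the contents of tape $\iota$ if that tape has parameter $\theta$. The rest of each stream consists of independent samples from $\theta$.

**Lemma 3.4.** Completion commutes with program steps. If $\mu$ is erasable at $\sigma$, then completing a state drawn from $\mu$ gives the law $\mathrm{Cmp}(\sigma)$.

*Proof.* The first claim holds because the head of an i.i.d. stream is a fresh sample, independent of the tail.

For the second, consider events that prescribe finitely many heap cells, finitely many allocated labels, and finite prefixes of finitely many streams of those labels. These events are closed under intersection. They generate all events about the snapshot and the streams of allocated labels.

Each is tested by an expression that reads those cells and streams. By erasability the two laws agree on these events, and hence on the $\sigma$-algebra that they generate. Under both laws, the remaining streams are independent and i.i.d. ∎

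A *payoff* is a bounded, measurable, nonnegative function $J(v,\omega)$. Run $e$ from $\mathrm{Cmp}(\sigma)$, and let $[J](e,\sigma)$ be the expected payoff of the returned value and final world. Runs that do not return pay $0$.

For a sequence $(J_j)_{j\ge1}$, define $[J]_j$ similarly. A run that returns after $\ell<j$ steps pays $J_{j-\ell}$, and all other runs pay $0$.

By Lemma 3.4, every move satisfies
$$[J](\rho')=\mathbb E_{\mu'}[J],\qquad [J]_j(\rho)=\mathbb E_\mu[J]_{j'},\tag{1}$$
where $j'=j$ for a ghost move and $j'=j-1$ for a step move.

**Lemma 3.5 (Transfer).** Fix a stage $\tau$ and a constant $c\ge0$. Let $F_j=[J]_j$, $G=[J']$ and $H=[J'']$. Consider either of the following settings.

(a) Moves are arbitrary, $F_j\le1$ and $G\le1$, and the inequality is
$$F_j(\rho)\le c+e^\varepsilon G(\rho')+\delta.$$

(b) Moves are monotone, $F_j\le K$ with $K>0$, and $H\le1$, and the inequality is
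$$F_j(\rho)\le c+\varepsilon+H(\rho')+e^\varepsilon G(\rho')+K\delta.$$

If the inequality holds at all returning positions, for each $j\ge1$, then it holds throughout $\mathrm{Win}_j(\tau)$ for each $j$.

*Proof.* Use induction on $j$ and on the generation of $\mathrm{Win}_j(\tau)$. The case $j=0$ holds because $F_0=0$. It remains to treat a move whose successors satisfy the inequality at index $j'$.

For (a), apply (S) to $g=(F_{j'}-c)_+$ and $g'=G$, and use (1).

For (b), every successor has $\varepsilon_1\le\varepsilon$. Since $0\le H\le1$,
$$H\cdot(1-e^{\varepsilon_1-\varepsilon})\le1-e^{\varepsilon_1-\varepsilon}\le\varepsilon-\varepsilon_1.$$
The inequality at the successor therefore implies
$$F_{j'}(\rho_1)-c-\varepsilon\le e^{\varepsilon_1}\big(G+e^{-\varepsilon}H\big)(\rho_1')+K\delta_1.$$
Put $g=(F_{j'}-c-\varepsilon)_+/K$ and $g'=\min\{1,(G+e^{-\varepsilon}H)/K\}$. The premise of (S) holds; where $g'=1$, this is because $\varepsilon_1\ge0$. Multiply the conclusion of (S) by $K$ and use (1). ∎

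In (b), the coefficient of $H$ is $1$ and not $e^\varepsilon$. This is what lets us add up many calls while paying $\varepsilon$ only once.

### 3.3 The Drift Law

Fix a distribution $D$ on queries and a score $\varphi(q,a)\in[0,1]$. Missing answers score $0$.

In a run from a random world, the *table* of call $t$ is the partial function that maps each query to the answer that the call would give. It is empty if the run never reaches call $t$. For a table $A$, put $\bar\varphi(A)=\mathbb E_{q\sim D}\,\varphi(q,A(q))$.

**Theorem 3.6 (Drift).** Let $P$ have a monotone $(\varepsilon,\delta)$ certificate, let $x,x'$ be adjacent, and let $\beta\ge0$. Draw the queries $q_t$ independently from $D$. Let $a_t$ be the answers on $x$, and let $A_t'$ be the tables on $x'$. Then
$$\sum_{t=1}^k\mathbb E\,\varphi(q_t,a_t)\le k\beta+\varepsilon+k\delta+e^\varepsilon\sum_{t=1}^k\mathbb E\big(\bar\varphi(A_t')-\beta\big)_+.$$

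So if no table on $x'$ scores above $\beta$, the total advantage on $x$ over all $k$ calls is at most $\varepsilon+k\delta$.

*Proof.* Consider $r$ further calls to $f$ from world $\omega$, with queries from $D$. Let $U_j^r(f,\omega)$ be their expected total score, counting only calls that finish after fewer than $j$ steps in all. Let $T^r(f,\omega)$ be the expected sum of $(\bar\varphi(A)-\beta)_+$ over their tables. Extend both functions to states by averaging over $\mathrm{Cmp}$.

We show by induction on $r$ that every tuple with $|h|=k-r$ that is ready at index $j$ satisfies
$$U_j^r(f,\sigma)\le r\beta+\varepsilon+e^\varepsilon T^r(f',\sigma')+k\delta.\tag{2}$$
For $r=0$ the left side is zero. For $r\ge1$, fix $q$ and apply Lemma 3.5(b) with $K=k$, $c=(r-1)\beta$, and
$$J_j(v,\omega)=\varphi(q,v)+U_j^{r-1}(f,\omega),\qquad J'(v,\omega)=T^{r-1}(f',\omega),\qquad J''(v,\omega)=\varphi(q,v).$$
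At a returning position the two answers are equal, so the required inequality is the induction hypothesis. Hence the inequality holds at the start of the call.

By readiness this is true for every $q$, so we may average over $q\sim D$. The left side becomes $U_j^r(f,\sigma)$. If $A$ is the next table on the right, then
$$\mathbb E_qH=\mathbb E\,\bar\varphi(A)\le\beta+\mathbb E(\bar\varphi(A)-\beta)_+,\qquad \mathbb E(\bar\varphi(A)-\beta)_++\mathbb E_qG=T^r(f',\sigma').$$
Since $e^\varepsilon\ge1$, this proves (2).

Finally, apply Lemma 3.5(b) at stage $\mathsf{init}$ with $J_j=U_j^k$, $J'=T^k$, $J''=0$ and $c=k\beta$. Let $j\to\infty$. ∎

### 3.4 The Snapshot Law

Fix any tester. Let $h$ be the history before the last call, and let $s$ be the closure together with the snapshot at that time. Let $q\sim D_h$ be the last query and $a$ its answer.

**Theorem 3.7 (Snapshot).** Let $P$ have an $(\varepsilon,\delta)$ certificate, and let $x,x'$ be adjacent. Let $Y(h,s,q)$ and $Z(h,s,q)$ be sets of values such that
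$$\Pr_{q\sim D_h}\big[Y(h,s,q)\not\subseteq Z(h,s',q)\big]\le\kappa\quad\text{for all }h,s,s'.$$
Then
$$\Pr_x[a\in Y(h,s,q)]\le\kappa+e^\varepsilon\Pr_{x'}[a\in Z(h,s,q)]+\delta.$$

*Proof.* Let $U_j(h,f,\omega)$ be the probability that the experiment, continued from these data, ends with $a\in Y$ after fewer than $j$ steps. Define $T(h,f,\omega)$ likewise with $Z$ and no step bound. We show that every ready tuple with $|h|<k$ satisfies
$$U_j(h,f,\sigma)\le\kappa+e^\varepsilon T(h,f',\sigma')+\delta.\tag{3}$$

Let $|h|=k-1$. The tuple determines $s$ and $s'$. For each $q$ with $Y(h,s,q)\subseteq Z(h,s',q)$, apply Lemma 3.5(a) with $c=0$ and the indicators of these two sets as payoffs. The inequality holds at returning positions because the answers are equal and budgets satisfy $e^\varepsilon+\delta\ge1$. The other queries have total probability at most $\kappa$, so averaging gives (3).

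For shorter histories, use backward induction. For each $q$, apply Lemma 3.5(a) with $c=\kappa$ and the payoffs $U_j$ and $T$ of the extended history. Then average over the tester's choice of $q$. One more application handles $\mathsf{init}$, and we let $j\to\infty$. ∎

If $Y=Z$ ignores the snapshot, the theorem says that a certificate implies $(\varepsilon,\delta)$-DP. Its additional strength is that the exceptional queries may depend on both hidden states.

## 4 Tasks without Modular Specs

### 4.1 Counting Queries

A database is $x\in(\mathbb F_2^d)^n$. A *parity counting query* is $w\in(\mathbb F_2^d)^n$, and its true answer is
$$w(x)=\#\{i:\langle w_i,x_i\rangle=1\}.$$
These queries are 1-sensitive. The *error* of a mechanism is the maximum of $\mathbb E|a_t-w^{(t)}(x)|$ over all databases, all fixed query sequences $w^{(1)},\dots,w^{(k)}$, and all $t$. Failing to return an integer counts as infinite error.

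**Theorem 4.1.** Put
$$B=\tfrac1{128}\min\{n,\,k/\varepsilon,\,1/\delta\},\qquad m=\min\{n,\lfloor B^2/4\rfloor\},\qquad\gamma=B/m,$$
where division by zero gives $\infty$. Suppose that $B\ge17$ and
$$2^d-1\ge256\,B^2\exp(2\varepsilon+4\gamma^2k).\tag{4}$$
Then every mechanism with a monotone $(\varepsilon,\delta)$ certificate has error greater than $B/4$. In particular, this holds for every mechanism with a modular $(\varepsilon,\delta)$ specification.

Since $B\ge17$, we have $\gamma\le1/4$, so rows of $O(k+\varepsilon+\log n)$ bits always suffice. Also $\gamma\le\max\{B/n,5/B\}$. Hence $O(\log k)$ bits suffice when $\varepsilon$ is a positive constant, $\delta\le1/k$ and $n\ge k^{3/2}$.

The bound is tight up to a constant when $\delta\le\max\{\varepsilon/k,1/n\}$. Answering $0$ has error at most $n$. For rational $\varepsilon$, Laplace noise with parameter $\varepsilon/k$ has error $1/\sinh(\varepsilon/k)\le k/\varepsilon$. The Laplace-shift rule verifies this mechanism with the token $I(h)=\mathsf{cr}((k-|h|)\varepsilon/k,0)$.

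*Proof.* Suppose that the error is at most $B/4$.

**(1) The queries.** Choose $x_1,\dots,x_m$ independently and uniformly among the nonzero vectors, and set the other rows to zero. Define a query distribution $D_x$ as follows.

- Draw $p$ uniformly from $[\frac12-\gamma,\frac12+\gamma]$.
- Draw independent bits $z_1,\dots,z_m$ with mean $p$.
- For $i\le m$, draw $w_i$ uniformly subject to $\langle w_i,x_i\rangle=z_i$. Set the other $w_i$ to zero.

Then $w(x)=\sum_iz_i$. Put $\xi_i=(z_i-p)/(p(1-p))$, so that $|\xi_i|\le4$.

**(2) Accurate answers correlate with the rows.** Let $\psi(a)$ be $(a-m/2+B)/(2B)$ clipped to $[0,1]$. Set $\psi=0$ on missing and non-integer answers. Fix $x$ and $t$, and let $M(p)$ be the expectation of $\psi(a_t)$ given that query $t$ uses bias $p$.

At $p=\frac12\pm\gamma$, the count has mean $m/2\pm B$ and standard deviation at most $\sqrt m/2\le B/4$. Thus $a_t$ is within $B/2$ of this mean in expectation. As $\psi$ is $1/(2B)$-Lipschitz,
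$$M(\tfrac12+\gamma)\ge\tfrac34,\qquad M(\tfrac12-\gamma)\le\tfrac14.$$
Given $z$, the answer is independent of $p$. Differentiating the Bernoulli weights therefore gives $M'(p)=\sum_{i\le m}\mathbb E[\psi(a_t)\xi_i\mid p]$. Integrating over $p$, we obtain
$$\frac1m\sum_{i\le m}\mathbb E[\psi(a_t)\xi_i]\ge\frac1{4\gamma m}=\frac1{4B}.\tag{5}$$

**(3) Tables do not correlate with an absent row.** Fix $i\le m$ and all rows other than $u=x_i$. Let $x'$ be $x$ with row $i$ set to zero. For a table $A$, put
$$c_u(A)=\mathbb E_{D_x}[\psi(A(w))\,\xi_i].$$
Let $D_0$ be like $D_x$, except that $w_i$ is uniform and independent of everything else. This distribution does not depend on $u$.

The density of $(p,w)$ under $D_x$ relative to $D_0$ is $2p$ if $\langle w_i,u\rangle=1$, and $2(1-p)$ otherwise. Hence
$$c_u(A)=-2\,\mathbb E_{D_0}\big[\psi(A(w))\,(-1)^{\langle w_i,u\rangle}\big].$$
For $u\ne0$, these characters are orthonormal and have mean zero. By Bessel's inequality, every table satisfies
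$$\sum_{u\ne0}c_u(A)^2\le4\,\mathrm{Var}_{D_0}\,\psi(A(w))\le1.$$

The table $A_t'$ is a function of $x'$, the initial world and the earlier queries. It would be independent of $u$ if those queries came from $D_0$. Under $D_0$, the density above has second moment at most $1+4\gamma^2$ per query. Changing measure, and applying Cauchy–Schwarz and then (4), gives
$$\mathbb E\,|c_u(A_t')|\le\frac{(1+4\gamma^2)^{k/2}}{\sqrt{2^d-1}}\le\frac{e^{-\varepsilon}}{16B}.\tag{6}$$
This expectation includes the choice of $u$.

**(4) Applying the drift law.** Use Theorem 3.6 for $x,x'$ with $D=D_x$, $\beta=\frac12$ and
$$\varphi(w,a)=\tfrac12+\tfrac18\,\psi(a)\,\mathbb E_{D_x}[\xi_i\mid w]\in[0,1].$$
Then $(\bar\varphi(A)-\beta)_+\le|c_u(A)|/8$. Average over $x$ and $i$, and insert (5) and (6):
$$\frac k{32B}\le\varepsilon+k\delta+\frac k{128B}\le\frac{3k}{128B}.$$
This is a contradiction. ∎

### 4.2 Anonymous Authentication

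We next give a limit that does not depend on monotonicity. A server holds the secret keys of its users. It must prove that it holds at least one of them, while protecting every row.

A uniform family of mechanisms is *efficient* if a probabilistic machine simulates it in time $\mathrm{poly}(\lambda)$, with negligible statistical error, while keeping an explicit representation of the configuration.

We use two published constructions of commitment schemes.

- If one-way functions exist, there is a polynomial-time interactive commitment scheme that is statistically hiding against every receiver and binding against polynomial-time senders [Haitner et al. 2009].
- If one-way permutations exist, there is such a scheme with perfect hiding [Naor et al. 1998].

In both schemes an opening is checked against the transcript, and honest openings are accepted. We commit to one of three colours by committing to two bits.

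**The task.** Fix a rational $\varepsilon_0>0$ and a one-way function $\mathsf{ow}$. Let $n=2\lceil\lambda/\varepsilon_0\rceil+2$. The public input is $y=(y_1,\dots,y_n)$. Each row is a $\lambda$-bit string or $\bot$, and row $i$ is *valid* if $\mathsf{ow}(x_i)=y_i$.

A *witness* is a pair $(i,u)$ with $u\in\{0,1\}^\lambda$ and $\mathsf{ow}(u)=y_i$. The standard NP reductions produce from $y$ a graph $(V,E)$ without isolated vertices. They also give efficient maps from witnesses to proper 3-colourings and from proper 3-colourings to witnesses.

The verifier runs $R=n|E|\lambda$ repetitions of the protocol of Goldreich, Micali and Wigderson [1991]:

1. It receives, one after another, a colour commitment for each vertex in each repetition. There are $L=R|V|$ commitments, and each protocol round is one call.
2. Its last query names an independent uniform edge in each repetition.
3. It accepts if the answer opens the endpoints of each named edge to distinct colours.

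The *success probability* is the probability of acceptance when the rows are independent uniform strings and $y_i=\mathsf{ow}(x_i)$. Privacy and certificates are required for every $y$.

**Theorem 4.2.** Suppose that one-way functions exist. For sufficiently large $\lambda$:

(a) Some efficient $(\varepsilon_0,\mathrm{negl}(\lambda))$-DP mechanism succeeds with probability at least $1-e^{-\lambda}$. If the commitments are perfectly hiding, it is $\varepsilon_0$-DP.

(b) Every efficient mechanism with an $(\varepsilon,\delta)$ certificate, where $\varepsilon=O(\log\lambda)$, succeeds with probability at most $n\delta+\mathrm{negl}(\lambda)$.

The term $n\delta$ is necessary. A mechanism that reads only one uniformly chosen row, and uses it as its witness, always succeeds. It has a $(0,1/n)$ certificate, which excludes the choice of the differing row and matches all other steps identically.

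#### 4.2.1 Proving Privacy

Let $v$ be the number of valid rows. At initialization, the mechanism looks for a witness:

1. It draws a uniform $\lambda$-bit string, and uses it if it is a preimage of some $y_i$.
2. Failing that, it uses the first valid row if $v\ge1$ and a Laplace sample with parameter $\varepsilon_0$ and mean $v$ is at least $n/2$.

Without a witness, it answers $\bot$ to every call. With a witness, it follows the protocol, permuting the colours independently in each repetition and refusing malformed queries. When $v=n$, it fails with probability at most $e^{-\varepsilon_0n/2}\le e^{-\lambda}$.

**The bit "a witness was found" is $\varepsilon_0$-DP.** Let $g$ be the success probability of step 1, which depends only on $y$. A witness is found with probability $g+(1-g)p_v$. Here $p_0=0$, and $p_v$ is the Laplace tail probability for $v\ge1$. Between adjacent positive values of $v$, both $p_v$ and $1-p_v$ change by a factor of at most $e^{\varepsilon_0}$.

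It remains to compare $v=0$ with $v=1$. In this case a witness exists, so $g\ge2^{-\lambda}$. For large $\lambda$,
$$p_1\le e^{-\varepsilon_0(n/2-1)}\le e^{-\lambda}\le(1-e^{-\varepsilon_0})\,g.$$
Thus the probability of finding a witness grows by a factor of at most $2-e^{-\varepsilon_0}\le e^{\varepsilon_0}$. The complementary probability is multiplied by $1-p_1\ge e^{-\varepsilon_0}$.

**The protocol reveals almost nothing else.** Let $\nu$ be the hiding error of a colour commitment. Define an *ideal* commitment that always commits to colour 1. To open it as colour $b$, it draws uniform sender coins consistent with $b$ and the transcript, and it fails if there are none.

Given a transcript, the coins of a real sender with colour $b$ have exactly this distribution. So replacing one real commitment by an ideal one changes any tester's view by at most $\nu$ in total variation. Condition on the witness and the permutations, and replace the $L$ commitments one at a time.

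Afterwards, the challenged edges are independent of the permutations. The opened pairs are therefore independent uniform pairs of distinct colours, whatever the witness was. Hence the real view is within $L\nu$ of a post-processing of the private bit. The mechanism is $(\varepsilon_0,(1+e^{\varepsilon_0})L\nu)$-DP, which proves (a). ∎

#### 4.2.2 Ruling Out Certificates

Fix a mechanism as in (b) and an inverse polynomial $\eta$. Let $x^{-i}$ be $x$ with row $i$ replaced by $\bot$.

**(1) The colours that a state can open.** Given $h$ and $s$, run the last call from $s$ with empty tapes and a uniform challenge. Let $C(h,s)$ contain the pair $(\ell,b)$ if, with probability at least $\eta$, the answer is accepted and opens commitment $\ell$ to colour $b$. We use three terms.

- An accepted answer is *typical* if all of its openings lie in $C(h,s)$.
- The set $C$ is *consistent* if it gives each commitment at most one colour.
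- A consistent $C$ *names $i$* in a repetition if it properly colours all vertices there, and that colouring decodes to a witness with index $i$.

In an actual run, a union bound shows that an accepted but atypical answer has probability at most $3L\eta$.

**(2) Rewinding finds these colours.** Simulate the commitment phase. Then run the last call $\lceil\lambda/\eta\rceil$ times from copies of the state, and let $\widehat C$ collect the openings in accepted answers. This takes polynomial time. We have $C\subseteq\widehat C$ except with probability $3Le^{-\lambda}+\mathrm{negl}(\lambda)$.

An inconsistent $\widehat C$ opens some commitment in two ways. By guessing which one and forwarding it to an external receiver, we would break binding. So $\widehat C$ and $C$ are consistent except with negligible probability, both on $x$ and on $x^{-i}$ for a uniform $i$.

If $C\subseteq\widehat C$ are consistent and $C$ names $i$, then decoding $\widehat C$ gives a preimage of $y_i$. The run on $x^{-i}$ can be simulated without such a preimage. By one-wayness,
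$$\sum_{i=1}^n\Pr_{x^{-i}}[\,C\text{ is inconsistent or names }i\text{ somewhere}\,]\le\mathrm{negl}(\lambda).\tag{7}$$
These probabilities include the choice of keys.

**(3) The tests.** For a consistent $C$, let $i(C)$ be the least $i$ such that at least $R/n$ repetitions name no index other than $i$. It exists by the pigeonhole principle. Define:

- $Y_i(h,s,q)$ is the set of typical accepted answers if $C(h,s)$ is consistent and $i(C(h,s))=i$. Otherwise it is empty.
- $Z_i(h,s',q)$ is the set of all values if $C(h,s')$ is inconsistent or names $i$ somewhere. Otherwise it is the set of accepted answers that are atypical for $s'$.

Fix $h,s,s'$, and write $C=C(h,s)$ and $C'=C(h,s')$. If $Y_i$ is empty or $Z_i$ contains all values, then $Y_i\subseteq Z_i$. In the remaining case, an answer in $Y_i\setminus Z_i$ is typical for both states. Such an answer exists only if $C\cap C'$ properly colours every challenged edge.

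Consider one of the at least $R/n$ repetitions in which $C$ names no index other than $i$. If $C\cap C'$ were a complete proper colouring there, both $C$ and $C'$ would name $i$, which is excluded for $C'$. So at least one edge fails in each such repetition. It follows that
$$\Pr_q[Y_i\not\subseteq Z_i]\le(1-1/|E|)^{R/n}\le e^{-\lambda}.$$

**(4) Applying the snapshot law.** Use Theorem 3.7 for $x$ and $x^{-i}$, average over the keys, and sum over $i$. With (7), this gives
$$\begin{aligned}\Pr[\text{accept}]&\le3L\eta+\mathrm{negl}(\lambda)+\sum_i\Pr_x[a\in Y_i]\\&\le n\delta+3L\eta\,(1+ne^\varepsilon)+ne^{-\lambda}+(1+e^\varepsilon)\,\mathrm{negl}(\lambda).\end{aligned}$$
The quantities $L$, $n$ and $e^\varepsilon$ are polynomially bounded, and $\eta$ was an arbitrary inverse polynomial. This proves (b). ∎

### 4.3 Lazy Mechanisms

Call a mechanism *lazy* if its initialization terminates deterministically, each call terminates after exactly one sampling instruction, and its state between calls is determined by the database and the history.

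**Proposition 4.3.** Every lazy $(\varepsilon,\delta)$-DP mechanism has an $(\varepsilon,\delta)$ certificate.

*Proof.* Fix adjacent $x,x'$, and consider histories that are possible on both. Let $p(a)$ and $p'(a)$ be the two probabilities of answer $a$ to query $q$ after history $h$. Write $h^+=h\cdot(q,a)$, and put
$$\varepsilon_{[\,]}=\varepsilon,\qquad\varepsilon_{h^+}=\varepsilon_h-\ln\frac{p(a)}{p'(a)},\qquad\delta_h=\sup\big(\Pr_x[S\mid h]-e^{\varepsilon_h}\Pr_{x'}[S\mid h]\big).$$
The supremum ranges over testers continuing from $h$ and events $S$. The empty and full events show that $(\varepsilon_h,\delta_h)$ is a budget. Privacy gives $\delta_{[\,]}\le\delta$.

Deterministic steps on either side are moves that keep the budget. So advance both sides to their sampling instructions. As successors, take all pairs of outcomes that lead to the same answer $a$, with budget $(\varepsilon_{h^+},\delta_{h^+})$.

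Let $g,g'$ satisfy the premise of (S). Average over the outcomes for each answer, and use $p(a)e^{\varepsilon_{h^+}}=e^{\varepsilon_h}p'(a)$. This gives
$$\mathbb E_\mu g\le e^{\varepsilon_h}\mathbb E_{\mu'}g'+\sum_{p(a),\,p'(a)>0}p(a)\,\delta_{h^+}+\sum_{p'(a)=0}p(a).$$
The two sums total at most $\delta_h$. To see this, ask $q$ and then use a near-optimal tester and event for each answer, taking the full event if $p'(a)=0$ and the empty event if $p(a)=0$. Thus (S) holds, and backward induction on the history finishes the proof. ∎

**Monotonicity is needed in Theorem 4.1.** Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. By advanced composition, $k$ answers that are each $\varepsilon/\sqrt{8k\ln(1/\delta)}$-DP are jointly $(\varepsilon,\delta)$-DP [Dwork, Rothblum and Vadhan 2010]. The Laplace mechanism is lazy, so it has a certificate with error $O(\sqrt{k\log(1/\delta)}/\varepsilon)$.

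**Hardness is needed for a separation like Theorem 4.2.** Consider a terminating mechanism that exchanges bit strings and uses a bounded number of fair coins. It has a lazy version with the same behaviour. At each call, this version counts the coin strings consistent with the history, selects one uniformly, and replays the mechanism on it. If the original runs in polynomial time and $\mathsf P=\mathsf{PP}$, so does the lazy version.

## 5 Extraction: From the Model to Certificates

We now prove Theorem 3.3, using the model in Appendix A of Haselwarter et al. [2026]. A quadruple $\{A\}\,e\precsim e'\,\{Q\}$ is persistent. At the empty evaluation context, it turns $A*\mathsf{spec}(e')$ into
$$\mathsf{wp}\ e\ \{v.\ \exists v'.\ \mathsf{spec}(v')*Q(v,v')\}.$$
The state interpretation $\mathcal S$ records the left state, the right configuration and the budget. Write $\Rrightarrow_{E,E'}$ for the fancy update modality. Suppressing the arguments that are threaded through the modalities, $\mathcal S*\mathsf{wp}\ e\ \{\Phi\}$ entails
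$$\begin{aligned}\Rrightarrow_{\top,\emptyset}\mathsf{specCoupl}\big\{\ &\big(e\in\mathit{Val}\ *\Rrightarrow_{\emptyset,\top}(\mathcal S*\Phi(e))\big)\ \vee\\ &\mathsf{progCoupl}\{e_1.\ \triangleright\,\mathsf{specCoupl}\{\Rrightarrow_{\emptyset,\top}(\mathcal S*\mathsf{wp}\ e_1\ \{\Phi\})\}\}\ \big\}.\end{aligned}$$

The modality $\mathsf{specCoupl}\{Z\}$ is inductive. Either $Z$ holds, or there is a ghost move such that, after an update, $\mathsf{specCoupl}\{Z\}$ holds at each successor. The modality $\mathsf{progCoupl}\{Z\}$ supplies a step move such that, after an update, $Z$ holds at each successor.

These are moves by Lemma 3.1, applied to sequential composition and to choice composition. They are monotone because credits and coupling costs are nonnegative.

(We correct two apparent misprints in that appendix. We quantify the evaluation context universally, as its Bind rule requires. We take the side conditions of $\mathsf{progCoupl}$ from its choice composition theorem, as adequacy requires.)

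*Proof of Theorem 3.3.* If $\delta\ge1$, a ghost move without successors suffices. So assume $\delta<1$.

Let $\mathsf W_E$ denote Iris's world satisfaction together with the tokens for mask $E$. For a pure proposition $\phi$, put
$$\langle\phi\rangle_j^E\ :=\ \mathsf W_E\mathrel{-\!\!*}\triangleright^{j+1}\ulcorner\phi\urcorner.$$
This assertion is monotone in $\phi$ and holds when $\phi$ is true. It also satisfies
$$\Rrightarrow_{E,E'}\langle\phi\rangle_j^{E'}\vdash\langle\phi\rangle_j^E,\qquad\triangleright\langle\phi\rangle_j^E\vdash\langle\phi\rangle_{j+1}^E,\qquad\forall u.\langle\phi(u)\rangle_j^E\vdash\langle\forall u.\phi(u)\rangle_j^E.\tag{8}$$
For the first law, unfold the fancy update as in Jung et al. [2018]. The later modality absorbs the except-0 modality, and a basic update can be removed from a plain proposition. The second law is monotonicity of $\triangleright$. The third holds because $\triangleright$ and the pure embedding commute with $\forall$.

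Let $\Phi_\tau$ be the unary postcondition that Definition 2.1 gives at stage $\tau$, with the persistent assertion $\mathsf{calls}(I,f,f')$ retained. Let $\pi$ be the position described by $e$ and $\mathcal S$. We claim that, for the monotone winning sets,
$$\mathcal S*\mathsf{wp}\ e\ \{\Phi_\tau\}\vdash\langle\pi\in\mathrm{Win}_j(\tau)\rangle_j^\top.\tag{9}$$
Use induction on $j$, and for fixed $j$ on the number of remaining calls. The case $j=0$ is immediate. For $j\ge1$, unfold the weakest precondition, removing updates by the first law of (8).

1. *Ghost moves.* Suppose that $Z$ entails $\langle\pi\in\mathrm{Win}_i(\tau)\rangle_i^\emptyset$ at every position $\pi$. Then so does $\mathsf{specCoupl}\{Z\}$. This follows by induction on that modality: the third law of (8) collects the conclusions for all successors, and $\mathrm{Win}_i(\tau)$ is closed under ghost moves.

2. *Step moves.* At each successor of $\mathsf{progCoupl}$, apply the hypothesis for $j-1$ and item 1 under the later modality. The second and third laws of (8) then place all successors in $\mathrm{Win}_{j-1}(\tau)$, under $\langle\cdot\rangle_j^\emptyset$. Hence the current position lies in $\mathrm{Win}_j(\tau)$.

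3. *Returns.* We own $\mathcal S$, $\mathsf{spec}(v')$ and the token for the new history. The first two agree, so the right expression is $v'$. After a call, the postcondition also gives $v=v'$. If no calls remain, the position returns.

   Otherwise, let $q$ be any query. We own both parts of the ghost variable for the right expression, so we may update it to $f'\,q$. The token and $\mathsf{calls}$ then give the weakest precondition of $f\,q$. The inner induction hypothesis places the new position in the winning set of the next stage. The same resources prove this for every $q$, so the third law of (8) gives readiness.

This proves (9). Now allocate $\mathsf W_\top$, the state interpretation for two empty states, the credits $\mathsf{cr}(\varepsilon,\delta)$ and $\mathsf{spec}(P\,x')$. The modular specification and (9) yield $\triangleright^{j+1}\ulcorner\pi\in\mathrm{Win}_j(\mathsf{init})\urcorner$ for the initial position $\pi$. By soundness of Iris, this membership holds for every $j$. ∎

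The proof uses nothing about the two coupling modalities except that they supply moves. If they are replaced by other moves, modular specifications still yield certificates, and Theorem 4.2 applies. If the new moves are monotone, Theorem 4.1 applies as well.

## 6 Related Work

**Logics for DP.** The closest work is Clutch-DP [Haselwarter et al. 2026], whose specifications and model we analyse. It notes the absence of advanced composition, but proves no lower bound. Barthe et al. [2016] obtain advanced composition in apRHL through a rule for an entire loop, which is not a sequence of monotone moves. Avanzini et al. [2025] and Sun, Kulicki and Jiang [2026] prove completeness theorems for relational logics. Those theorems concern fully specified programs, whereas our lower bounds concern a token that must serve every client.

**Simulations and metrics.** Certificates descend from the unwinding relations of Tschantz, Kaynar and Datta [2011]. Our monotone and general certificates parallel the accumulative and amortised metrics of Xu, Chatzikokolakis and Lin [2014]. Condition (S) is a Kantorovich-style lifting, as in Chatzikokolakis et al. [2014] and Chistikov, Murawski and Purser [2018]. Detecting branching structure by copying a state goes back to Larsen and Skou [1991].

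It is well known that such methods can fail on a given system. We know of no earlier result that excludes every implementation of a privately solvable task. Proposition 4.3 is a routine backward induction on privacy loss, close to the analysis of Lyu [2022].

**Lower bounds for DP.** The biased queries and the derivative identity in Theorem 4.1 come from fingerprinting [Bun, Ullman and Vadhan 2014; Dwork et al. 2015]. Dwork, Naor and Vadhan [2012] use random queries to limit stateless mechanisms to roughly $n^2$ answers. The drift law is what gives a limit linear in $n$, and it permits arbitrary state.

**Cryptography.** The tension between resetting a prover and proofs of knowledge was identified by Canetti et al. [2000]. Section 4.2.1 uses the standard arguments for witness indistinguishability [Feige and Shamir 1990] and selective opening [Bellare, Hofheinz and Yilek 2009]. Dwork et al. [2009] derive hardness of DP from unforgeable records. Bun, Chen and Vadhan [2016] use witness indistinguishability to separate computational from statistical DP. In Theorem 4.2, both sides of the separation are statistically private, and they differ in the form of the proof.

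**Separation logic.** Elton [Li et al. 2026] introduces delayed sampling in order to state invariants about distributions of states. Its motivating examples appear to be out of reach of logics with invariants about single states. Our certificates do not cover distributional invariants, and Theorem 4.2 gives a reason to want them in a relational logic.

## 7 Conclusion and Future Work

Rewriting a program cannot always make it modularly verifiable. For parity counting queries with long enough rows and small $\delta$, credits that never increase confine every program to the accuracy of basic composition. Allowing the credits to increase removes this limit. If one-way functions exist, a computational limit remains for every logic whose modular proofs yield certificates.

These results do not restrict a proof for one fixed client, or a composition theorem applied outside the logic. Two questions remain open. One is whether a relational logic with delayed sampling can verify the mechanism of Section 4.2. The other is whether the computational separation follows from an assumption weaker than one-way functions.
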